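# Can any variant of gradient clipping mitigate adaptive label noise? Exact limits for one-pass learners on Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient clipping and robust losses are popular remedies for label noise because they cost little more than stochastic gradient descent. We determine the limits of such remedies against an adversary who sees the inputs, knows the learner and its random seed, and can only flip labels. The inputs are standard Gaussian in $\mathbb R^d$, and the binary label depends on a fixed number of hidden directions. The learner is any one-pass procedure that keeps $o(d^2)$ bits between examples.

We show that each target has a sharp critical noise rate. Above it, the adversary can make the learner's final state *exactly independent* of the hidden directions, however many examples are available. Below it, plain clipped SGD finds a correlated direction. The critical rate is about $23.9\%$ for halfspaces and is *zero* for XOR: a vanishing fraction of flips reduces every such learner to random guessing. For every target, we also find the optimal error as the noise rate tends to zero, and attain it with $O(d\log d)$ bits. For XOR, the quadratic memory threshold is tight up to logarithmic factors.

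## 1 Introduction: from robust losses to robust learners

Menon et al. (2020) asked whether limiting the influence of each example protects training from wrong labels. For linear models they showed that standard clipping amounts to a convex loss, which symmetric noise can defeat (Long & Servedio, 2010). They then proposed a variant with better guarantees.

This suggests a broader question: how much robustness can *any* inexpensive change to the update provide? A counterexample to one rule cannot answer this, since the rule can be changed again. We therefore use the feature that these rules share. For a model with $O(d)$ parameters, each of them stores $O(d)$ numbers. We allow arbitrary computation and almost $d^2$ bits of state.

We study one-pass learning from Gaussian inputs, with binary labels that depend on a fixed number of directions. The noise is *adaptive*: it is chosen with knowledge of the inputs, the learner and its seed. In this setting, our contributions are as follows.

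(a) We prove an *erasure theorem* (Theorem 1). Let $\rho^*$ be the least fraction of flips that makes the label uncorrelated with the input. At any higher rate, flips can make the final state of a learner with $o(d^2)$ bits independent of the hidden directions. The flip budget is met with probability arbitrarily close to one. No input is modified, and there is no upper limit on the sample size.

(b) We show that below $\rho^*$, plain clipped SGD finds a direction correlated with the hidden subspace (Proposition 5). For this task, no learner with subquadratic memory has a higher breakdown point.

(c) We identify the best error that such learners can guarantee as the noise rate tends to zero (Theorem 6). It is the Bayes error given those directions that can be found by repeatedly taking conditional means. Nearly linear memory attains this error, and no subquadratic amount improves on it.

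As an illustration, let the label be the XOR of two orthogonal halfspaces. A learner that stores $O(d^2\log^2 d)$ bits has error at most $2\rho+o(1)$ at noise rate $\rho$. With $o(d^2)$ bits, the worst-case error is $\frac12-o(1)$ for every fixed $\rho>0$. The choice of loss, clipping rule, optimiser and architecture makes no difference.

## 2 Background and related work

**Targets.** Fix an integer $r\ge1$ and a measurable function $f\colon\mathbb R^r\to\{\pm1\}$. The clean examples are independent, with

$$x\sim N(0,I_d),\qquad y=f(U^{\mathrm T}x),$$

where $U\in\mathbb R^{d\times r}$ has orthonormal columns. The learner knows $f$ but not $U$. The *error* of a classifier is its probability of a mistake on a fresh clean example. Asymptotic statements refer to $d\to\infty$ with $f$ fixed. We write $Z$ for a standard Gaussian vector, and $Z_T$ for its projection onto a subspace $T$. Matrix norms and inner products are Frobenius unless marked otherwise.

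**Learners.** An *$S$-bit learner* reads $n$ examples once. It updates a state in $\{0,1\}^S$ by

$$s_i=\Phi_i(s_{i-1},x_i,\tilde y_i),$$

where $\tilde y_i$ is the observed label, and it outputs a function of $s_n$. The maps $\Phi_i$ are arbitrary measurable functions. The learner may also use a finite random seed of any length, which is not counted in $S$.

**Gradient clipping.** Clipping at threshold $\tau$ replaces a gradient $g$ by $g\cdot\min\{1,\tau/\|g\|\}$. Our definition of a learner covers per-example and minibatch clipping, the partially Huberised losses of Menon et al. (2020), momentum, and adaptive step sizes. Parameters and gradient accumulators count towards $S$. For instance, a two-layer network of width $o(d/\log d)$, trained in any of these ways with $O(\log d)$ bits per number, has $S=o(d^2)$.

**Adaptive label noise.** An *adversary* knows $U$, the clean examples, the learner and its seed, and chooses the labels $\tilde y_i$. It is *$\rho$-bounded* if it never flips more than $\rho n$ labels. It cannot modify, delete or reorder inputs. Since the seed is known, our lower bounds condition on it and treat the learner as deterministic.

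Most analyses of robust losses assume instead that the noisy examples are i.i.d. (van Rooyen et al., 2015; Diakonikolas et al., 2020). With i.i.d. noise, enough data can compensate for a small memory, because the learner can test candidate classifiers one after another. We shall see that adaptive noise removes this possibility.

## 3 Label flips can erase a learner's state

We first state the erasure theorem, and then describe the two estimates behind it. All proofs are in Appendix A.

### 3.1 From decorrelation to erasure

Let $T\subseteq\mathbb R^r$ be a subspace, representing directions that we reveal to the learner. Define

$$\rho^*(f,T)\doteq\inf\Big\{\tfrac12\,\mathbb E|f(Z)-F(Z)|\;:\;F\colon\mathbb R^r\to[-1,1],\ \ \mathbb E[F(Z)\,Z_{T^\perp}\mid Z_T]=0\Big\}.\tag{1}$$

Here $F$ is the conditional mean of a noisy label. Thus (1) is the cost of removing the *linear* signal about the remaining directions. We abbreviate $\rho^*(f)\doteq\rho^*(f,\{0\})$.

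Choose coordinates in which $T$ is spanned by the first $r_0$ axes. Let $\Pi_T$ be the law of $U=\mathrm{diag}(I_{r_0},U_1)$, where $U_1$ is a uniformly random $(d-r_0)\times(r-r_0)$ matrix with orthonormal columns. Our main result says that once the linear signal is gone, everything else can be hidden at arbitrarily small further cost.

**Theorem 1.** *Fix $f$, a subspace $T\ne\mathbb R^r$, a rate $\rho>\rho^*(f,T)$ and $\delta>0$. There is $c>0$ such that the following holds for all sufficiently large $d$, every $n\ge d$, and every learner with $S\le cd^2$ bits. For $U\sim\Pi_T$, there is an adversary such that*

*(i) the final state $s_n$ is independent of $U$;*

*(ii) with probability at least $1-\delta$, at most $\rho n$ labels are flipped.*

To state the consequence for prediction, write the Bayes error given $Z_T$ as

$$e(f,T)\doteq\tfrac12\big(1-\mathbb E\,\big|\mathbb E[f(Z)\mid Z_T]\big|\big).$$

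**Corollary 2.** *In the setting of Theorem 1, possibly with a smaller $c$, there are a fixed $U$ and a $\rho$-bounded adversary for which the learner's expected error is at least $e(f,T)-\delta$. If $T=\{0\}$ and the learner outputs a unit vector $\theta$, they can instead be chosen so that $\mathbb E\|U^{\mathrm T}\theta\|^2\le\delta$.*

**Example 3.1.** If $f$ is even, then $\mathbb E[f(Z)Z]=0$, so $\rho^*(f)=0$. For the XOR target $f(z)=\mathrm{sign}(z_1z_2)$, we also have $e(f,\{0\})=\frac12$. Letting $\rho$ and $\delta$ decrease slowly with $d$, any learner with $o(d^2)$ bits can be driven to error $\frac12-o(1)$ by flipping an $o(1)$ fraction of labels.

**Example 3.2.** For the halfspace $f(z)=\mathrm{sign}(z)$, the cheapest way to cancel the correlation is to flip the points of largest margin. These must carry half of $\mathbb E|Z|$, so they are the points with $|z|>\sqrt{2\log2}$. Hence $\rho^*(f)=\mathbb P(|Z|>\sqrt{2\log 2})\approx0.239$.

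### 3.2 Erasing one block of examples

The adversary divides the stream into blocks, and keeps the state independent of $U$ at the end of each block. Two requirements must hold together: the state must be independent of $U$, and the inputs must retain their original law given $U$. Reweighting the joint law of the examples would meet the first requirement but violate the second. We meet both through a dual inequality.

Call a continuously differentiable function $F\colon\mathbb R^r\to\mathbb R$ *$A$-balanced* if

$$\sup|F|<1,\qquad\|\nabla F\|\le A(1-|F|),\qquad\mathbb E\,\nabla F(Z)=0.$$

For the next two lemmas, assume that

$$d\ge400r,\qquad1\le m\le d/2,\qquad1\le S\le d^2/(16r)^2.\tag{2}$$

Let $F_1,\dots,F_m$ be $A$-balanced, with $A>0$. Let $Q$ be a uniformly random $d\times d$ orthogonal matrix, and let $O$ consist of its first $m$ rows. These rows will be the orthonormalised inputs of a block. Let $V\in\mathbb R^{d\times r}$ be an independent standard Gaussian matrix. Define a law on label vectors by

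$$p(y)\doteq\prod_{i=1}^m\frac{1+y_iF_i((OV)_i)}2,\qquad y\in\{\pm1\}^m,\tag{3}$$

where $(OV)_i$ is the $i$th row of $OV$.

**Lemma 3.** *Let $M(Q,y)\in\{0,1\}^S$ be measurable, and let $\nu$ be its marginal law when $y\sim p$. For every $\varphi(s,V)$ that is smooth and compactly supported in $V$,*

$$\mathbb E\log\sum_yp(y)\,e^{\varphi(M(Q,y),V)}\ \ge\ \sum_s\nu(s)\,\mathbb E\,\varphi(s,V)-\Delta,\qquad\Delta\doteq3r^2e^{1101rA^2}\sqrt S.\tag{4}$$

The expectation over inputs lies outside the logarithm. For this reason, duality yields a change of the labels alone, with relative entropy at most $\Delta$. Such a change costs about $\sqrt{m\Delta}$ flips, which is a small fraction of the block when $\sqrt S\ll m$.

We prove Lemma 3 by revealing $V$ gradually. Let $B_t$ be a standard Brownian motion in $\mathbb R^{d\times r}$, independent of $Q$, with $B_1=V$. Put $F_{i,t}(z)\doteq\mathbb E F_i(z+\sqrt{1-t}\,Z)$. Define a law $p_t$ and matrices $g_t(y)\in\mathbb R^{m\times r}$ by

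$$p_t(y)\doteq\prod_{i=1}^m\frac{1+y_iF_{i,t}}2,\qquad g_t(y)_i\doteq\frac{y_i\nabla F_{i,t}}{1+y_iF_{i,t}},$$

with $F_{i,t}$ and its gradient evaluated at $(OB_t)_i$. The matrix $O^{\mathrm T}g_t(y)$ is the gradient of $\log p_t(y)$ in $B_t$. The next lemma says that a short message cannot predict how this gradient differs between two labellings.

**Lemma 4.** *Fix $t\in(0,1)$. Given $(Q,B_t)$, draw $y,y'$ independently from $p_t$, and let $h\doteq g_t(y)-g_t(y')$. Let $\sigma(Q,y,y')$ take at most $4^S$ values, and let $W\in\mathbb R^{d\times r}$ be a bounded function of $(\sigma,B_t)$. With $\lambda\doteq1/(1100rA^2)$,*

$$\log\mathbb E\,e^{\lambda D}\le6r^2\sqrt S,\qquad\text{where }D\doteq-\langle O^{\mathrm T}h,W\rangle-\tfrac12\|W\|^2.\tag{5}$$

Because (5) controls an exponential moment, it remains useful after the adversary has changed the law of the labels.

## 4 What small-memory learners can achieve

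We now show that Theorem 1 is sharp in the noise rate, in the limiting error, and in the amount of memory.

### 4.1 The breakdown point of gradient clipping

**Proposition 5.** *Fix $f$ and $0<\rho<\rho^*(f)$, and let $d\le n\le d^4$. Run SGD from $\theta_0=0$ on the logistic loss with a linear scorer, clipping threshold $1$ and step size $1/(n\sqrt d)$. There is $\kappa=\kappa(f,\rho)>0$ such that, for every $U$ and every $\rho$-bounded adversary, with probability $1-o(1)$,*

$$\|U^{\mathrm T}\theta_n\|\ge\kappa\|\theta_n\|>0.$$

*For the halfspace target, the resulting classifier has error at most $\frac12-\kappa/\pi$. Both statements hold with $O(d\log d)$ bits of state.*

In this regime every gradient is clipped. The procedure therefore follows the linear loss on normalised inputs, as in Menon et al. (2020, Lemma 1), and its analysis is elementary. Its interest lies in the comparison with Corollary 2: no learner with $o(d^2)$ bits can guarantee a correlated direction at any rate above $\rho^*(f)$.

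### 4.2 The optimal error under vanishing noise

Finding one direction may expose a linear signal about another. For a subspace $T$, let

$$\mu_T\doteq\mathbb E[f(Z)Z_{T^\perp}\mid Z_T],\qquad\Gamma_T\doteq\mathbb E[\mu_T\mu_T^{\mathrm T}].$$

Set $T_0=\{0\}$ and $T_{j+1}=T_j+\mathrm{range}(\Gamma_{T_j})$. Within $r$ steps this sequence stops at a subspace $T_*$. Define $e^*(f)\doteq e(f,T_*)$.

**Theorem 6.** *Fix $f$ and $\delta>0$.*

*(i) For every $\rho>0$ there is $c>0$ with the following property. For all sufficiently large $d$ and all $n\ge d$, every learner with at most $cd^2$ bits has expected error at least $e^*(f)-\delta$ for some $U$ and some $\rho$-bounded adversary.*

*(ii) There are $\rho>0$ and a deterministic learner, using $O(d\log d)$ bits and $n=d^4$ examples, with the following property. For every $U$ and every $\rho$-bounded adversary, its error is at most $e^*(f)+\delta$ with probability $1-o(1)$.*

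With slightly more than quadratic memory, the obstruction disappears.

**Proposition 7.** *Let $f$ be a Boolean function of finitely many halfspaces. There is a deterministic learner, using $\lceil d\log d\rceil$ examples and $O(d^2\log^2d)$ bits, whose error is at most $2\rho+o(1)$ with probability $1-o(1)$, for every $U$ and every $\rho$-bounded adversary.*

### 4.3 Relation to existing work

Raz (2016) and Garg et al. (2018) proved that certain learning problems require either quadratic memory or very many examples. Recent preprints give sample–memory trade-offs for noisy labels (arXiv:2612.50783) and for robust mean testing (arXiv:2612.42591). In Theorem 1, no number of examples compensates for the missing memory.

Diakonikolas et al. (2022) gave robust streaming algorithms with nearly linear memory under i.i.d. contamination. They asked whether one-pass mean estimation with subquadratic memory is possible against a stronger adversary. We address the analogous question for classification when the seed is known, with an adversary that controls only one bit of each example it corrupts. Adversaries who see an algorithm's internal state are studied by Ajtai et al. (2022). Mahloujifar et al. (2019) derived poisoning attacks from concentration of measure.

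The quantities in our bounds have earlier counterparts. The rate $\rho^*(f)$ is a Gaussian, degree-one version of approximate resilience (Dachman-Soled et al., 2015). The constant $0.239$ is known as the breakdown point of one particular method, $\ell_1$ decoding (Dwork et al., 2007; Karmalkar & Price, 2019). The subspaces $T_j$ follow the staircase and leap constructions for multi-index models (Abbe et al., 2023; Troiani et al., 2025; Damian et al., 2025). The learner in Theorem 6(ii) is a version of iterative subspace approximation (Diakonikolas et al., 2025), so the new part of that theorem is the lower bound.

For single-index models without adaptive noise, the absence of a linear signal typically costs online SGD at most a polynomial factor in time (Ben Arous et al., 2021). With adaptive noise, it prevents learning altogether.

Our proof draws on several known techniques. The gradual revelation of $V$ is in the spirit of stochastic localisation (Eldan, 2013). The varying exponent in Lemma 3 comes from the proof of hypercontractivity (Gross, 1975). The $k$th-moment step in Lemma 4 is related to presampling in cryptography (Unruh, 2007) and to the progress measure of Garg et al. (2018).

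### 4.4 Discussion and implications

| Target $f(z)$ | Critical rate $\rho^*(f)$ | $T_*$ | Limiting error $e^*(f)$ |
|---|---|---|---|
| $\mathrm{sign}(z_1)$ | $\approx0.239$ | $\mathbb R$ | $0$ |
| $\mathrm{sign}(z_1z_2)$ | $0$ | $\{0\}$ | $1/2$ |
| $\mathrm{sign}((z_1-1)z_2)$ | positive | $\mathbb R^2$ | $0$ |
| $+1$ if $z_1>0$, else $\mathrm{sign}(z_2z_3)$ | positive | first axis | $1/4$ |

Table 1: Limits for one-pass learners with $o(d^2)$ bits. With $O(d^2\log^2d)$ bits, all four targets can be learned to error $2\rho+o(1)$.

Table 1 shows that robustness can depend delicately on the target. Three qualifications are important.

First, the adversary knows the seed and looks ahead by one block of fewer than $d$ inputs. It is obtained from a minimax argument, and we do not show that it is computationally efficient. Our results make no claim about learners with secret randomness, and they are consistent with existing guarantees under i.i.d. symmetric noise.

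Second, the learner makes one pass and has at most $cd^2$ bits. Repeated epochs and wider networks are not covered.

Third, the constant $c$ is very small, because of the exponential factor in (4). The results identify the asymptotic thresholds, and do not give useful numerical bounds in moderate dimension.

## 5 Conclusion and future work

For Gaussian inputs and known-seed adaptive noise, we found the breakdown point and the limiting error of one-pass learners with subquadratic memory. Plain gradient clipping attains this breakdown point. Improving on it requires a change of resources, such as more memory, more passes or secret randomness. It would be useful to know how much the last two can provide, how the tolerable noise rate for XOR decays with $S/d^2$, and what happens with more than two classes.

## A Proofs of results

We use the following standard facts.

**(F1)** For bounded $\psi$, we have $\log\mathbb E_pe^\psi=\max_q\{\mathbb E_q\psi-\mathrm{KL}(q\|p)\}$.

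**(F2)** If $p$ is a product law on $\{\pm1\}^m$, then any law $q$ can be coupled with $p$ at expected Hamming distance at most $\sqrt{m\,\mathrm{KL}(q\|p)/2}$ (Marton, 1986). The coupling is built coordinate by coordinate, and is measurable in $(p,q)$.

**(F3)** For an $N\times r$ standard Gaussian matrix with singular values between $s_{\min}$ and $s_{\max}$, each of the events $s_{\max}>\sqrt N+\sqrt r+u$ and $s_{\min}<\sqrt N-\sqrt r-u$ has probability at most $e^{-u^2/2}$ (Davidson & Szarek, 2001).

**(F4)** If $\vartheta$ is uniform on the unit sphere of $\mathbb R^N$, then $\mathbb Ee^{\langle u,\vartheta\rangle}\le e^{\|u\|^2/(2N)}$.

**(F5)** Let $\psi$ be bounded and measurable on $\mathbb R^r$. If $Z,Z'$ are standard Gaussian vectors, coupled in any way, then $\mathbb E|\psi(Z)-\psi(Z')|\to0$ as $\mathbb E\|Z-Z'\|\to0$. To see this, approximate $\psi$ in Gaussian $L^1$ by a Lipschitz function.

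### A.1 The block estimates

*Proof of Lemma 4.* Write $B=B_t$ and

$$\Xi\doteq QB=\begin{pmatrix}z\\ \zeta\end{pmatrix},\qquad H\doteq\begin{pmatrix}h\\0\end{pmatrix},\qquad\omega\doteq(y,y'),$$

where $z$ has $m$ rows. The entries of $\Xi$ are independent $N(0,t)$ variables. The labels depend only on $z$. Hence $(\Xi,\omega)$ is independent of $Q$, and $\zeta$ is independent of $(z,\omega)$. Also, $B=Q^{\mathrm T}\Xi$ and $O^{\mathrm T}h=Q^{\mathrm T}H$.

**Step 1: $h$ is centred in two ways.** Jensen's inequality gives $\|\nabla F_{i,t}\|\le A(1-|F_{i,t}|)$. Thus $\|g_t(y)_i\|\le A$ and $\|h_i\|\le2A$, so $\|H\|^2\le2A^2d$.

Given $z$, the rows $h_i$ are independent, and they have mean zero by the symmetry between $y$ and $y'$. Given $\omega$, they are again independent with mean zero. Indeed, for $u,u'\in\{\pm1\}$,

$$\begin{aligned}\mathbb E\big[h_i\,\mathbf 1\{y_i=u,\,y_i'=u'\}\big]&=\tfrac14\,\mathbb E\big[u(1+u'F_{i,t})\nabla F_{i,t}-u'(1+uF_{i,t})\nabla F_{i,t}\big]\\&=\tfrac14(u-u')\,\mathbb E\nabla F_i(Z)=0.\end{aligned}$$

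Under either conditioning, Hoeffding's lemma gives $\mathbb Ee^{\langle u,h\rangle}\le e^{2A^2\|u\|^2}$ for all $u\in\mathbb R^{m\times r}$. Let $P$ be an orthogonal projection on $\mathbb R^m$ of rank $N$ that is fixed under this conditioning. Introducing an independent standard Gaussian matrix $G$, we obtain

$$\mathbb Ee^{66\lambda\|Ph\|^2}=\mathbb Ee^{\sqrt{132\lambda}\langle PG,h\rangle}\le\mathbb Ee^{264\lambda A^2\|PG\|^2}\le2^{Nr/2},\tag{6}$$

since $264\lambda A^2\le\frac14$.

**Step 2: replacing the message by a subspace.** Let $k\doteq\lceil\sqrt S\rceil$. By (2), $2rk\le d/4$. Define

$$\Psi(\omega)\doteq\sup_{\dim L\le2rk}\mathbb E\big[\exp\big(\lambda\|P_{L+\mathrm{col}(\Xi)}H\|^2\big)\,\big|\,\omega\big].$$

Here $L$ ranges over fixed subspaces of $\mathbb R^d$, and $P_L$ denotes orthogonal projection onto $L$. We claim that

$$\mathbb E[e^{\lambda D}\mid\omega]\le4^{S/k}\,\Psi(\omega).\tag{7}$$

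Condition on $\omega$ for the rest of this step. Then $H$ is a function of $\Xi$, and $\sigma$ is a function of $Q$. Let $D_s(Q,\Xi)$ be $D$ with $\sigma$ replaced by a fixed value $s$. Put $R_s(Q)\doteq\mathbb E_\Xi e^{\lambda D_s(Q,\Xi)}$. Then

$$\mathbb E[e^{\lambda D}\mid\omega]\le\mathbb E\max_sR_s(Q)\le\Big(\sum_s\mathbb E R_s(Q)^k\Big)^{1/k}.$$

Moreover, $\mathbb ER_s(Q)^k=\mathbb E\prod_{j=1}^ke^{\lambda D_s(Q,\Xi^j)}$, where the $\Xi^j$ are independent draws from the conditional law of $\Xi$. Write $H^j$ for the corresponding values of $H$.

We reveal these factors one at a time. Suppose $\Xi^i$, $Q^{\mathrm T}\Xi^i$ and $Q^{\mathrm T}H^i$ have been revealed for all $i<j$. These determine the earlier factors. Let $L$ be the span of the columns of those $\Xi^i$ and $H^i$.

Now reveal the fresh matrix $\Xi^j$ and its image $Q^{\mathrm T}\Xi^j$. This determines $W=W(s,Q^{\mathrm T}\Xi^j)$. The map $Q^{\mathrm T}$ is known on $L'=L+\mathrm{col}(\Xi^j)$. On $L'^\perp$, which has dimension at least $d/2$, it is a uniformly random isometry onto $(Q^{\mathrm T}L')^\perp$.

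Let $P=P_{L'}$. For the known part, completing the square gives

$$-\langle Q^{\mathrm T}PH^j,W\rangle-\tfrac14\|W\|^2\le\|PH^j\|^2.$$

For the unknown part, apply Hölder's inequality over the $r$ columns, and then (F4). Each column of $H^j$ has squared norm at most $2A^2d$, so the conditional expectation satisfies

$$\mathbb E\exp\big(-\lambda\langle Q^{\mathrm T}(I-P)H^j,W\rangle\big)\le e^{2r\lambda^2A^2\|W\|^2}\le e^{\lambda\|W\|^2/4}.$$

Combine the two bounds and average over $\Xi^j$. Given everything revealed before step $j$, the $j$th factor has expectation at most $\Psi(\omega)$. Thus $\mathbb ER_s(Q)^k\le\Psi(\omega)^k$, which proves (7).

**Step 3: bounding $\Psi$.** Fix $L$. Let $L_1\subseteq\mathbb R^m$ and $L_2\subseteq\mathbb R^{d-m}$ be its coordinate projections, and let $P_1,P_2$ project onto them. Replacing $L$ by the larger space $L_1\oplus L_2$ can only increase the norm in the definition of $\Psi$. The component of $\Xi$ orthogonal to this larger space is

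$$\Xi_\perp=\begin{pmatrix}(I-P_1)z\\(I-P_2)\zeta\end{pmatrix}.$$

Consider the events

$$E_1=\{\|z\|_{\mathrm{op}}\le\sqrt{td}\},\qquad E_2=\{s_{\min}((I-P_2)\zeta)\ge\sqrt{td}/4\}.$$

The rank of $I-P_2$ is at least $d/4$. By (2) and (F3) with $u=\sqrt d/5$, each event fails with probability at most $e^{-d/50}$. For $E_2$, this also holds given $\omega$.

Let $P_z$ project onto $\mathrm{col}(z)$. Then $\Xi_\perp^{\mathrm T}H=z^{\mathrm T}P_zh-z^{\mathrm T}P_1h$. On $E_1\cap E_2$, it follows that

$$\|P_{L+\mathrm{col}(\Xi)}H\|^2\le\|P_1h\|^2+\frac{\|\Xi_\perp^{\mathrm T}H\|^2}{s_{\min}(\Xi_\perp)^2}\le33\|P_1h\|^2+32\|P_zh\|^2.$$

Outside $E_1\cap E_2$, we use $\lambda\|H\|^2\le d/50$. Applying (6) to $P_1$, conditionally on $\omega$, gives

$$\Psi(\omega)\le2^{r^2k}+\mathbb E\big[e^{66\lambda\|P_zh\|^2}\mid\omega\big]+e^{d/50}\,\mathbb P(E_1^c\mid\omega)+1.$$

The right side does not involve $L$. Average over $\omega$, and apply (6) to $P_z$, now conditionally on $z$. This yields

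$$\mathbb E\Psi\le2^{r^2k}+2^{r^2/2}+2\le e^{2r^2k}.$$

By (7), $\log\mathbb Ee^{\lambda D}\le2S/k+2r^2k\le6r^2\sqrt S$. □

*Proof of Lemma 3.* Let $\varphi_t(s)\doteq\mathbb E[\varphi(s,V)\mid B_t]$. Then $\mathrm d\varphi_t(s)=\langle w_t(s),\mathrm dB_t\rangle$, where $w_t(s)$ is a bounded function of $(s,B_t)$.

Given $Q$, the rows of $OB_t$ are independent Brownian motions. Hence $p_t(y)$ is a product of independent martingales, and

$$\mathrm d\log p_t(y)=\langle a_t(y),\mathrm dB_t\rangle-\tfrac12\|a_t(y)\|^2\,\mathrm dt,\qquad a_t(y)\doteq O^{\mathrm T}g_t(y).$$

Set $b\doteq A^2+1/\lambda\le1101rA^2$ and $\beta_t\doteq e^{b(t-1)}$. Define

$$\mathcal Z_t\doteq\sum_yp_t(y)e^{\beta_t\varphi_t(M(Q,y))},\qquad q_t(y)\doteq\frac{p_t(y)e^{\beta_t\varphi_t(M(Q,y))}}{\mathcal Z_t},\qquad G(t)\doteq\frac{\mathbb E\log\mathcal Z_t}{\beta_t}.$$

The function $G$ is continuous on $[0,1]$, and $G(1)$ is the left side of (4). Since $p_0(y)=\mathbb E[p(y)\mid Q]$, Jensen's inequality gives

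$$G(0)\ge\sum_s\nu(s)\,\mathbb E\varphi(s,V).$$

It remains to prove that $G(1)\ge G(0)-\Delta$.

Regard $\varphi_t$ and $w_t$ as functions of $y$ through $M(Q,y)$. By Itô's formula, the drift of $\log\mathcal Z_t$ is

$$b\beta_t\,\mathbb E_{q_t}\varphi_t-\tfrac12\mathbb E_{q_t}\|a_t\|^2+\tfrac12\mathrm{Var}_{q_t}(a_t+\beta_tw_t),$$

where variances and covariances are summed over coordinates. The stochastic integrand is bounded, so the martingale term has mean zero.

Put $K_t\doteq\mathbb E\,\mathrm{KL}(q_t\|p_t)=\mathbb E[\beta_t\mathbb E_{q_t}\varphi_t-\log\mathcal Z_t]$. Expanding the variance, we obtain

$$\beta_tG'(t)=bK_t-\tfrac12\mathbb E\|\mathbb E_{q_t}a_t\|^2+\mathbb E\Big[\mathrm{Cov}_{q_t}(a_t,\beta_tw_t)+\tfrac12\mathrm{Var}_{q_t}(\beta_tw_t)\Big].\tag{8}$$

Under $p_t$, the rows of $g_t$ are independent, centred, and of norm at most $A$. Hoeffding's lemma and (F1) therefore give

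$$\langle u,\mathbb E_{q_t}g_t\rangle\le\mathrm{KL}(q_t\|p_t)+\tfrac12A^2\|u\|^2\qquad\text{for all }u.$$

Optimise over $u$, and use that $O^{\mathrm T}$ is an isometry. This shows that the second term of (8) is at least $-A^2K_t$.

For the last term, draw $y,y'$ independently from $q_t$, and set

$$\sigma=(M(Q,y),M(Q,y')),\qquad W=\beta_t\big(w_t(M(Q,y))-w_t(M(Q,y'))\big).$$

The last term of (8) equals $-\frac12\mathbb ED$, with $D$ as in (5). The present law of $(Q,B_t,y,y')$ has relative entropy $2K_t$ with respect to the law in Lemma 4. By (F1) and that lemma,

$$\lambda\,\mathbb ED\le2K_t+6r^2\sqrt S.$$

Substituting into (8), and using our choice of $b$,

$$\beta_tG'(t)\ge(b-A^2-1/\lambda)K_t-3r^2\sqrt S/\lambda=-3r^2\sqrt S/\lambda.$$

Finally, $\int_0^1\beta_t^{-1}\,\mathrm dt\le e^b/b\le\lambda e^b$. Hence $G(1)\ge G(0)-\Delta$. □

### A.2 The lower bounds

*Proof of Theorem 1.* Split each input as $x=(x^\circ,x')$, where $x^\circ$ consists of the first $r_0$ coordinates. The clean label is $f(x^\circ,U_1^{\mathrm T}x')$. For the rest of this proof, $d$ and $r$ denote the dimensions of $U_1$; this affects only the constant $c$. We may assume that $S\ge1$.

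**Step 1: a balanced link.** Choose a function $F_0$ that is feasible in (1) and has $\frac12\mathbb E|f-F_0|<\rho$. After changing it on a null set, $\mathbb E[F_0(x^\circ,Z)Z]=0$ for every $x^\circ$. For $\eta\in(0,1)$, set

$$F(x^\circ,z)\doteq(1-\eta)\,\mathbb EF_0\big(x^\circ,\sqrt{1-\eta}\,z+\sqrt\eta\,Z\big).$$

As $\eta\to0$, we have $F\to F_0$ in Gaussian $L^1$. Fix $\eta$ such that $\rho_1\doteq\frac12\mathbb E|f-F|<\rho$.

We have $|F|\le1-\eta$. Gaussian integration by parts gives $\|\nabla_zF\|\le\eta^{-1/2}$ and

$$\mathbb E\nabla_zF(x^\circ,Z)=\mathbb E[F(x^\circ,Z)Z]=(1-\eta)^{3/2}\,\mathbb E[F_0(x^\circ,Z)Z]=0.$$

So every $F(x^\circ,\cdot)$ is $A$-balanced, with $A=\eta^{-3/2}$.

**Step 2: blocks.** A standard Gaussian matrix has polar decomposition $V=U_1\Sigma$, where $U_1$ is uniform and independent of $\Sigma=(V^{\mathrm T}V)^{1/2}$. The adversary draws $\Sigma$ once and forms $V$.

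Divide the stream into blocks of length $m=\lfloor\alpha d\rfloor$, with $\alpha\in(0,\frac12]$ to be chosen. Pad the last block with examples that the learner ignores. There are at most $2n/m$ blocks.

In each block, Gram–Schmidt factorises the matrix with rows $x_i'$ as $LO$. Here $L$ is lower triangular, while $O$ has uniformly random orthonormal rows $o_i$ and is independent of $L$. Let $p$ be the law (3), with $F_i=F(x_i^\circ,\cdot)$.

**Step 3: preserving independence.** Suppose the state $s$ at the start of a block is independent of $V$. This holds for the first block. The block's inputs $X$ are independent of $(s,V)$, because our construction of earlier labels does not use them.

Let $M(y)$ be the state after the block when its labels are $y$. Let $\nu$ be the marginal law of $M(y)$ for $y\sim p$. Conditionally on $s$, $L$ and the $x_i^\circ$, we are in the setting of Lemma 3; the constants chosen below ensure (2). Averaging over these variables shows that (4) holds for the present $M$ and $\nu$.

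Let $\mathcal K$ be the set of all kernels $q(y\mid s,X,V)$. It is a bounded, closed, convex subset of an $L^2$ space, so it is weakly compact. For $q\in\mathcal K$ and $\varphi$ as in Lemma 3, define

$$J(q,\varphi)\doteq\mathbb E\sum_yq(y)\varphi(M(y),V)-\sum_{s'}\nu(s')\,\mathbb E\varphi(s',V)-\mathbb E\,\mathrm{KL}(q\|p).$$

Since $p(y)\ge(\eta/2)^m$, the function $J$ is norm-continuous in $q$. It is concave in $q$, and hence weakly upper semicontinuous. It is also affine and continuous in $\varphi$.

By (F1) and (4), $\max_qJ(q,\varphi)\ge-\Delta$ for every $\varphi$. The minimax theorem (Sion, 1958) gives a single kernel $q$ with $J(q,\varphi)\ge-\Delta$ for all $\varphi$. Taking $\varphi=0$ gives

$$\mathbb E\,\mathrm{KL}(q\|p)\le\Delta.\tag{9}$$

Multiplying $\varphi$ by arbitrary real numbers shows that the part of $J$ that is linear in $\varphi$ vanishes. Thus, for $\tilde y\sim q$, the state $M(\tilde y)$ has law $\nu$ and is independent of $V$. Induction over the blocks proves (i).

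**Step 4: counting flips.** The adversary generates $\tilde y\sim q$ in three stages.

First, it draws independent labels $y_i^{(1)}$ with means $F(x_i^\circ,U_1^{\mathrm T}x_i')$. Given $U$, their disagreements with the clean labels are i.i.d. with mean $\rho_1$. With probability $1-o(1)$, there are at most $n(\rho+\rho_1)/2$ of them.

Second, it couples each $y_i^{(1)}$ optimally with a label $y_i^{(2)}$ of mean $F(x_i^\circ,V^{\mathrm T}o_i)$, independently across $i$. The vector $y^{(2)}$ then has law $p$. The two labels differ with probability at most $\frac A2\|U_1^{\mathrm T}x_i'-V^{\mathrm T}o_i\|$. To bound this, write

$$U_1^{\mathrm T}x_i'-V^{\mathrm T}o_i=U_1^{\mathrm T}(x_i'-\sqrt d\,o_i)+(\sqrt d\,I-\Sigma)U_1^{\mathrm T}o_i.$$

Since $L_{ii}^2$ is chi-squared with $d-i+1$ degrees of freedom,

$$\mathbb E\|x_i'-\sqrt d\,o_i\|^2\le i-1+\mathbb E(L_{ii}^2-d)^2/d\le4m.$$

Also, $\mathbb E\|\sqrt d\,I-\Sigma\|^2\le\mathbb E\|dI-V^{\mathrm T}V\|^2/d\le2r^2$. For a fixed vector $u$, we have $\mathbb E\|U_1^{\mathrm T}u\|^2=r\|u\|^2/d$. Together these bounds show that each label changes with probability at most $2Ar^{3/2}\sqrt{m/d}$.

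Third, it couples $y^{(2)}\sim p$ with $\tilde y\sim q$. By (F2) and (9), this changes at most $\sqrt{m\Delta/2}$ labels per block in expectation.

The expected number of changes in the last two stages is therefore at most

$$n\Big(2Ar^{3/2}\sqrt{m/d}+\sqrt{2\Delta/m}\Big).$$

For $S\le cd^2$, we have $\Delta=O_{r,A}(\sqrt c\,d)$. Choose first $\alpha$ and then $c$ so small that, for large $d$, condition (2) holds and the bracket is at most $\delta(\rho-\rho_1)/4$. By Markov's inequality, these stages change more than $n(\rho-\rho_1)/2$ labels with probability at most $\delta/2$. This proves (ii). □

*Proof of Corollary 2.* Apply Theorem 1 with $\delta/2$. The output classifier is independent of $U$. On a fresh example $(x,y)$, its expected error is therefore at least $\frac12(1-\mathbb E|\mathbb E[y\mid x]|)$, where the inner expectation is over $U$.

Given $x$, the vector $U_1^{\mathrm T}x'$ has the law of the first $r-r_0$ coordinates of $\|x'\|G/\|G\|$, for an independent $G\sim N(0,I_{d-r_0})$. Its expected distance from the same coordinates of $G$ tends to zero. By (F5),

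$$\mathbb E\,\big|\mathbb E[y\mid x]-\mathbb E[f(Z)\mid Z_T=x^\circ]\big|\to0.$$

So the expected error is at least $e(f,T)-o(1)$. If $T=\{0\}$ and the output is a unit vector $\theta$, independence gives $\mathbb E\|U^{\mathrm T}\theta\|^2=r/d$.

Now let the adversary flip nothing whenever its planned flips exceed $\rho n$. It becomes $\rho$-bounded, and either expectation changes by at most $\delta/2$. Finally, fix a value of $U$ that is at least as unfavourable as the average. □

*Proof of Theorem 6(i).* If $T_*=\mathbb R^r$, then $e^*(f)=0$ and there is nothing to prove. Otherwise, the range of $\Gamma_{T_*}$ lies in both $T_*$ and $T_*^\perp$, so $\mu_{T_*}=0$ almost surely. Thus $F=f$ is feasible in (1), and $\rho^*(f,T_*)=0$. Apply Corollary 2. □

### A.3 The upper bounds

*Proof of Proposition 5.* Consider the functions $F\colon\mathbb R^r\to[-1,1]$ with $\frac12\mathbb E|f-F|\le\rho$. They form a convex, weakly compact set in Gaussian $L^2$. Its image under $F\mapsto\mathbb E[F(Z)Z]$ is compact and convex, and it excludes zero because $\rho<\rho^*(f)$. Hence there are a unit vector $u$ and $\kappa_0>0$ such that $\mathbb E[F(Z)\langle u,Z\rangle]\ge\kappa_0$ for all these $F$.

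The variable $\xi=f(Z)\langle u,Z\rangle$ has no atoms. Let $a\ge0$ be the least number with $\mathbb P(\xi>a)\le\rho$. Flipping $f$ on the set $\{\xi>a\}$ shows that

$$\mathbb E\xi-2a\rho-2\,\mathbb E(\xi-a)_+\ge\kappa_0.$$

Let $\xi_i=y_i\langle Uu,x_i\rangle$. The sum of $\xi_i$ over any set of at most $\rho n$ indices is at most $a\rho n+\sum_i(\xi_i-a)_+$. By the law of large numbers, the vector $v\doteq\frac1n\sum_i\tilde y_ix_i$ satisfies $\langle Uu,v\rangle\ge\kappa_0-o(1)$, simultaneously for all permitted flips.

With probability $1-o(1)$, the input matrix has operator norm at most $3\sqrt n$, and every ratio $\|x_i\|/\sqrt d$ is within $d^{-1/4}$ of one. Clipping ensures that $\|\theta_i\|\le1/\sqrt d$, so all margins lie in $[-2,2]$. Every logistic gradient then has norm at least $\|x_i\|/(1+e^2)>1$, and is clipped. Consequently,

$$d\,\theta_n=\frac1n\sum_i\tilde y_ix_i\,\frac{\sqrt d}{\|x_i\|},\qquad\|d\,\theta_n-v\|=o(1),\qquad\|v\|\le3.$$

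Thus $\langle Uu,\theta_n\rangle\ge\kappa\|\theta_n\|>0$ with $\kappa=\kappa_0/4$.

For the halfspace, taking $F=f$ forces $u=1$. The error is then at most $\arccos(\kappa)/\pi\le\frac12-\kappa/\pi$. Rounding each iterate to multiples of $d^{-10}$ preserves all these estimates, and uses $O(d\log d)$ bits. □

*Proof of Theorem 6(ii).* Let $T_0\subsetneq\dots\subsetneq T_J=T_*$, and put $r_j=\dim T_j$. The learner uses $J+1$ phases of equal length.

In phase $j$, it holds a $d\times r_j$ matrix $\hat W$ with orthonormal columns, which is empty for $j=0$. It partitions $\mathbb R^{r_j}$ into the cubes of side $1/N_j$ that tile $[-N_j,N_j]^{r_j}$, together with the exterior. For $j=0$ there is a single cell. The constants $N_j$ are chosen below. For each cell $C$, of Gaussian mass $\gamma_C$, the learner computes the phase averages

$$\hat a_C=\mathrm{avg}\ \tilde y\,\mathbf 1\{\hat W^{\mathrm T}x\in C\},\qquad\hat v_C=(I-\hat W\hat W^{\mathrm T})\,\mathrm{avg}\ \tilde y\,\mathbf 1\{\hat W^{\mathrm T}x\in C\}\,x.$$

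If $j<J$, it appends to $\hat W$ the top $r_{j+1}-r_j$ eigenvectors of $\hat\Gamma=\sum_C\hat v_C\hat v_C^{\mathrm T}/\gamma_C$. If $j=J$, it outputs the classifier that predicts $\mathrm{sign}(\hat a_C)$ on cell $C$.

The learner stores $O(d)$ numbers. Rounding them to $O(\log d)$ bits, and orthonormalising the stored $\hat W$ before use, introduces only $o(1)$ errors with probability $1-o(1)$.

Call $\hat W$ *$\alpha$-accurate* if $\|\hat W-W\|\le\alpha$ for some matrix $W$ whose columns form an orthonormal basis of $UT_j$. In that case, $\hat a_C$ and $\hat v_C$ differ from their clean expectations at $W$ for three reasons.

- **Flips.** By Cauchy–Schwarz and (F3), these contribute $O(\sqrt\rho)$, with probability $1-o(1)$.
- **Sampling.** As $\hat W$ varies, the sets $\{\hat W^{\mathrm T}x\in C\}$ form a class of VC dimension $O(d)$. For a class of VC dimension $v$ and a fixed function $\psi$, the expected supremum of the deviations of the averages of $\psi\cdot\mathbf 1_{\text{set}}$ is $O(\|\psi\|_{L^2}\sqrt{v/n})$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). Summing over coordinates gives a total of $O(d^{3/2}/\sqrt n)=o(1)$. The bound is uniform in $\hat W$, so it holds however the adversary has influenced $\hat W$.
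- **Replacing $\hat W$ by $W$.** By (F5) and Cauchy–Schwarz, the resulting change in expectations tends to zero with $\alpha$, uniformly in $d$ and $U$.

With the clean expectations at $W$, the matrix $\hat\Gamma$ would equal $U\,\mathbb E[\bar\mu\bar\mu^{\mathrm T}]\,U^{\mathrm T}$, where $\bar\mu$ is the average of $\mu_{T_j}$ over its cell. In the last phase, the error would equal $\frac12(1-\mathbb E|\bar f|)$, where $\bar f$ is the cell average of $\mathbb E[f(Z)\mid Z_{T_*}]$.

As $N_j\to\infty$, cell averaging converges to the identity on Gaussian $L^2$, uniformly on compact subsets. The rotations of a fixed function form such a subset. Hence the two quantities above converge to $U\Gamma_{T_j}U^{\mathrm T}$ and $e^*(f)$, uniformly in the choice of basis $W$.

We now choose the parameters backwards. For the last phase, take $N_J$ large, and then take $\alpha_J$ and $\rho$ small, so that $\alpha_J$-accuracy implies error at most $e^*(f)+\delta$.

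For $j<J$, the matrix $U\Gamma_{T_j}U^{\mathrm T}$ has rank $r_{j+1}-r_j$, and its smallest positive eigenvalue depends only on $f$. A small perturbation in operator norm therefore moves its top eigenspace by a small amount, uniformly in $d$. Take $N_j$ large, and then take $\alpha_j$ and $\rho$ small, so that $\alpha_j$-accuracy in phase $j$ implies $\alpha_{j+1}$-accuracy in the next phase. The initial empty matrix is $0$-accurate, which completes the proof. □

*Proof of Proposition 7.* Store every observed label, and store every input with its coordinates truncated to $[-d,d]$ and rounded to multiples of $d^{-2}$. Write $\bar x$ for a rounded input. Output a classifier $f(\hat U^{\mathrm T}\cdot)$ with the fewest mistakes on the stored sample.

Since $f$ is determined by finitely many halfspaces, $\mathbb P\big(f(U'^{\mathrm T}\bar x)\ne f(U'^{\mathrm T}x)\big)=o(1)$, uniformly over matrices $U'$ with orthonormal columns. With probability $1-o(1)$, the true $U$ therefore has empirical error at most $\rho+o(1)$, and so does $\hat U$. Their classifiers disagree on at most a $2\rho+o(1)$ fraction of the stored inputs.

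The class of these classifiers has VC dimension $O(d)=o(n)$. Uniform convergence transfers the bound to a fresh rounded input, and undoing the rounding costs a further $o(1)$. □
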